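\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}

\newtheorem{thrm}{Theorem}[subsection]
\newtheorem{prpstn}{Proposition}[subsection]
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Finite Prediction of Long-Memory Processes:\\
An Elementary Proof of the Rate of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Godet's theorem: fitting an AR($k$) model to a long-memory process gives an excess mean-squared error $\OO(k^{-1})$, and this rate is attained. The upper bound comes from one explicit antiderivative, and the lower bound from one use of the Cauchy-Schwarz inequality. Neither involves the autocovariances or the spectral density. We also show by an example that the constants in the hypotheses must be understood as uniform for the theorem to hold.
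\end{abstract}

For an invertible ARMA process, the loss caused by predicting from $k$ observations instead of the whole past decreases exponentially in $k$. Under long memory it decreases much more slowly. \citet{ibragimov} obtained the order $k^{-1}$ for spectral densities with power singularities and a sufficiently regular remaining factor. Exact equivalents are known for FARIMA processes and under regular variation \citep{inoue}, and for fractional Gaussian noise \citep{chigansky}. Theorem 3.3.1 of \citet{godet} states the bound $\OO(k^{-1})$ assuming only upper bounds on the autoregressive and moving average coefficients (see also \citealp{godet09}). This is the theorem that we prove again.

The earlier proofs compare the fitted model with the truncated Wiener-Kolmogorov predictor, and then proceed in two stages. They first derive a bound on the autocovariance function $\sigma$, and next estimate the quadratic form $\sum_{j,l>k}a_ja_l\sigma(j-l)$ in the autoregressive coefficients. \citet{godet} compares this form with a singular double integral, which gives $\OO(k^{-1+\delta})$. The shortest proof we know is that of Lemma 2.3 in \citet{ing16}. It gives $\OO(k^{-1})$ by quoting, for the second stage, a moment inequality for weighted sums of long-range dependent variables \citep[Theorem 2.1]{ing06}. To show that the rate is attained, \citet{godet} estimates several double sums built from the explicit Yule-Walker coefficients of fractional noise. A quicker route uses the partial autocorrelations computed by \citet{hosking}; see for example \citet{song}.

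We keep Godet's comparison with the truncated predictor, but need neither of the two stages. We expand the error in the innovations. This expansion is classical \citep{whittle} and is recalled in Section 3.2 of \citet{godet}. Our observation is that each of its coefficients is bounded by an integral with an elementary closed form, so that it only remains to add up squares. The same expansion gives the lower bound without solving the Yule-Walker equations.

Section \ref{model} lists the assumptions. The whole proof is contained in Sections \ref{truncation} and \ref{rate}. Two complements follow, which the proof does not use. Section \ref{constants} gives the exact constants for fractional noise, and Section \ref{example} examines a weaker reading of the hypotheses.

\section{Model}\label{model}

Let $(\e_n)_{n\in\mathbb{Z}}$ be real, centred, uncorrelated random variables of variance $\sigma_\e^2>0$. We consider a stationary process $(X_n)_{n\in\mathbb{Z}}$ such that
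\begin{equation}\label{rep}
X_n=\sum_{j\geq0}b_j\e_{n-j},\qquad \e_n=\sum_{j\geq0}a_jX_{n-j},
\end{equation}
where $a_0=b_0=1$, $\sum|a_j|<\infty$ and $\sum b_j^2<\infty$. Put $A(z)=\sum a_jz^j$ and $B(z)=\sum b_jz^j$. Taking the covariance of the second equation with each $\e_{n-m}$ gives $AB=1$. For a power series $U(z)=\sum u_nz^n$ we write $\|U\|^2=\sum u_n^2$.

Fix $0<d<1/2$. For $\delta\geq0$, consider the condition
\begin{equation}
|a_j|\leq C_1\,j^{-d-1+\delta}\quad(j\geq1),\qquad
|b_j|\leq C_2\,(j+1)^{d-1+\delta}\quad(j\geq0).\tag{$H_\delta$}
\end{equation}
Writing $j+1$ rather than $j$ in the second bound only changes $C_2$. \citet{godet} assumes $(H_\delta)$ for all $\delta>0$, with $C_1$ and $C_2$ constants. If these constants are fixed, we may let $\delta\to0$, and the assumption is exactly $(H_0)$. This is also the hypothesis of \citet{ing16}. To admit unbounded slowly varying factors, as Godet does in her examples, one must let the constants depend on $\delta$. We treat both readings.

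A FARIMA process corresponds to $A(z)=(1-z)^d\phi(z)/\theta(z)$, where the polynomials $\phi$ and $\theta$ equal $1$ at the origin and do not vanish on the closed unit disk. The case $\phi=\theta=1$ is the fractional noise F($d$). We recall a standard consequence of Stirling's formula. If $\alpha\notin\mathbb{Z}$, and $G$ is holomorphic near the closed unit disk with $G(1)\neq0$, then
\begin{equation}\label{binom}
\text{the coefficient of $z^n$ in $(1-z)^{-\alpha}G(z)$ is equivalent to }
\frac{G(1)}{\Gamma(\alpha)}\,n^{\alpha-1}.
\end{equation}
Taking $\alpha=\pm d$ shows that FARIMA processes satisfy $(H_0)$.

\section{Next Step Prediction by Truncation}\label{truncation}

\subsection{The Error in Terms of the Innovations}

A linear predictor of $X_{k+1}$ from $X_1,\ldots,X_k$ has the form $-\sum_{j=1}^kp_jX_{k+1-j}$. We associate with it the polynomial $P(z)=\sum_{j=0}^kp_jz^j$, where $p_0=1$. By \eqref{rep}, the coefficient of $\e_{k+1-n}$ in its error is the coefficient of $z^n$ in $PB=1-(A-P)B$. Since $(A-P)B$ has no constant term,
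\begin{equation}\label{error}
\E\Big[\Big(\sum_{j=0}^kp_jX_{k+1-j}\Big)^2\Big]
=\sigma_\e^2\big(1+\|(A-P)B\|^2\big).
\end{equation}

\subsection{Mean-Squared Error of the Truncated Predictor}

The truncated Wiener-Kolmogorov predictor is the choice $p_j=a_j$ for $j\leq k$. We write its mean-squared error as $\sigma_\e^2(1+\Delta'_k)$.

\begin{prpstn}\label{upper}
Suppose that $(H_\delta)$ holds for some $0\leq\delta<(1-2d)/4$. Then, for every $k\geq1$,
\[
\Delta'_k\leq\frac{C_1^2C_2^2}{d^2(1-2d-4\delta)}\;k^{-1+4\delta}.
\]
\end{prpstn}

\begin{proof}
By \eqref{error}, $\Delta'_k=\sum_{n>k}t_n^2$, where $t_n=\sum_{j=k+1}^na_jb_{n-j}$. For $j\leq n$ and $j-1<x<j$ we have $x\leq j\leq n$ and $n-x\leq n-j+1\leq n$, so that $|a_jb_{n-j}|\leq C_1C_2\,n^{2\delta}x^{-d-1}(n-x)^{d-1}$. Hence
\[
\frac{|t_n|}{C_1C_2\,n^{2\delta}}
\leq\int_k^nx^{-d-1}(n-x)^{d-1}\,\dd x
=\left[-\frac{1}{dn}\Big(\frac{n-x}{x}\Big)^{d}\right]_{x=k}^{x=n}
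\leq\frac{k^{-d}\,n^{d-1}}{d}.
\]
Now square and sum, using $\sum_{n>k}n^{-1-\beta}\leq k^{-\beta}/\beta$ with $\beta=1-2d-4\delta$.
\end{proof}

\section{Fitting an Autoregressive Model}

The fitted AR($k$) predictor $\widehat{X_k}(1)$ is the orthogonal projection of $X_{k+1}$ onto the span of $X_1,\ldots,X_k$. In other words, its polynomial $P$ minimizes \eqref{error}. We define $\Delta_k$ by
\[
\E\big[\big(\widehat{X_k}(1)-X_{k+1}\big)^2\big]-\sigma_\e^2=\sigma_\e^2\,\Delta_k .
\]

\subsection{Rate of Convergence of the Error}\label{rate}

\begin{thrm}\label{main}
Let $0<d<1/2$, and let $(X_n)_{n\in\mathbb{Z}}$ satisfy \eqref{rep} and $(H_\delta)$ for all $\delta>0$.
\begin{enumerate}
\item[(i)] If $C_1$ and $C_2$ are fixed constants, then for every $k\geq1$,
\[
0\leq\E\big[\big(\widehat{X_k}(1)-X_{k+1}\big)^2\big]-\sigma_\e^2
\leq\frac{\sigma_\e^2\,C_1^2C_2^2}{d^2(1-2d)}\;k^{-1}.
\]
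\item[(ii)] If they depend on $\delta$, then $\Delta_k=\OO(k^{-1+\delta})$ for every $\delta>0$.
\item[(iii)] The rate in (i) is attained: $\liminf k\Delta_k>0$ for F($d$), and indeed for every FARIMA process.
\end{enumerate}
\end{thrm}

The bound in (ii) cannot be improved to $\OO(k^{-1})$, as we shall see in Section \ref{example}.

\begin{proof}
By \eqref{error} and minimality, $0\leq\Delta_k\leq\Delta'_k$. Proposition \ref{upper} with $\delta=0$ gives (i), and with $\delta$ arbitrarily small it gives (ii).

For (iii), let $P$ be the minimizing polynomial and $U=(A-P)B=\sum u_iz^i$. Then $\|U\|^2=\Delta_k$ and $A-P=UA$. Let $\ell\geq1$, and add up the coefficients of degrees $k+1,\ldots,k+\ell$ in this last identity. The polynomial $P$ contributes nothing. With $s_n=a_0+\cdots+a_n$, and $s_n=0$ for $n<0$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{lower}
(s_{k+\ell}-s_k)^2=\Big(\sum_{i=0}^{k+\ell}u_i\,(s_{k+\ell-i}-s_{k-i})\Big)^2
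\leq\Delta_k\sum_{n=0}^{k+\ell}(s_n-s_{n-\ell})^2 .
\end{equation}
For a FARIMA process, \eqref{binom} applied to $A(z)/(1-z)$ gives $s_n\sim cn^{-d}$ with $c\neq0$. Take $\ell=k$. The left-hand side of \eqref{lower} is equivalent to $c^2(1-2^{-d})^2k^{-2d}$, while the last sum is at most $4\sum_{n\leq2k}s_n^2=\OO(k^{1-2d})$. This proves (iii).
\end{proof}

\subsection{Exact Constants for Fractional Noise}\label{constants}

\citet{godet} also states that, for F($d$), each of the two excess errors is equivalent to a multiple of $k^{-1}$. For completeness we derive both equivalents.

\begin{prpstn}
For the process F($d$), as $k\to\infty$,
\[
\Delta'_k\sim\frac{d\tan(\pi d)}{\pi}\,k^{-1}
\qquad\text{and}\qquad\Delta_k\sim d^2\,k^{-1}.
\]
\end{prpstn}

The first constant is twice the one printed in \citet{godet}, where the off-diagonal terms of the double sum are counted only once. The second is a well-known consequence of the formula of \citet{hosking} for the partial autocorrelations, which we recover in the proof.

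\begin{proof}
Here $(j+1)a_{j+1}=(j-d)a_j$ and $(j+1)b_{j+1}=(j+d)b_j$. So the numbers $g_j=ja_j\,(n-j+1)b_{n-j+1}$ satisfy $g_j-g_{j+1}=dn\,a_jb_{n-j}$, and the sum $t_n$ telescopes to $g_{k+1}/(dn)$. By \eqref{binom},
\[
\Delta'_k=\frac{(k+1)^2a_{k+1}^2}{d^2}\sum_{m\geq1}\frac{(mb_m)^2}{(m+k)^2}
\sim\frac{k^{-1}}{\Gamma(1-d)^2\,\Gamma(d)^2}\int_0^\infty\frac{x^{2d}}{(1+x)^2}\,\dd x .
\]
To pass to the integral, put $m=\lceil kx\rceil$ and use dominated convergence, with a multiple of $(1+x)^{2d-2}$ as majorant. The integral equals $\Gamma(1+2d)\Gamma(1-2d)$, and the reflection formula gives the first equivalent.

For the second, we use two textbook facts \citep[Theorem 13.2.1 and Proposition 5.2.1]{bd}. First, the autocovariances of F($d$) satisfy
\begin{equation}\label{cov}
(h+d)\,\sigma(h)=(h+1-d)\,\sigma(h+1),\qquad h\in\mathbb{Z}.
\end{equation}
Next, let $P$ be the minimizing polynomial of order $k$ and $r(h)=\sum_jp_j\sigma(j-h)$, so that $r(1)=\cdots=r(k)=0$. The Durbin-Levinson recursion for the partial autocorrelations $\rho_k$ reads
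\[
\rho_k=-p_k,\qquad\rho_{k+1}=r(k+1)/r(0),\qquad
1+\Delta_{k+1}=(1-\rho_{k+1}^2)(1+\Delta_k).
\]
Put $h=i+j-k-1$ in \eqref{cov}, multiply by $p_ip_j$ and sum over $0\leq i,j\leq k$. By symmetry, $i+j$ may be replaced by $2i$ in the linear factors, which gives
\[
\sum_{i=0}^k(2i-k-1+d)\,p_i\,r(k+1-i)=\sum_{i=0}^k(2i-k-d)\,p_i\,r(k-i).
\]
Only $i=0$ survives on the left and only $i=k$ on the right. Thus $(k+1-d)\rho_{k+1}=(k-d)\rho_k$. As $\rho_1=d/(1-d)$, we get $\rho_k=d/(k-d)$. Finally $\Delta_k\to0$ by Theorem \ref{main}, so
\[
\Delta_k\sim\log(1+\Delta_k)=-\sum_{n>k}\log(1-\rho_n^2)\sim d^2k^{-1}.\qedhere
\]
\end{proof}

\section{The Case of Constants Depending on $\delta$}\label{example}

We now show that the bound $\OO(k^{-1})$ is false under the weaker reading of the hypotheses. Following the usual gliding hump method, we perturb the autoregressive coefficients of F($d$) on a sequence of short, distant blocks.

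\subsection{A Perturbation of Fractional Noise}

For $m\geq1$, let $\ell_m=2^m$, $k_m=m^52^m$ and $\eta_m=1/(8m^2)$. Write $D_\ell(z)=1+z+\cdots+z^{\ell-1}$ and define
\begin{equation}\label{defA}
W_m(z)=z^{k_m+1}(1-z^{\ell_m})D_{\ell_m}(z),\qquad
A(z)=(1-z)^d-\sum_{m\geq1}\eta_m\,\ell_m^{-1-d}\,W_m(z).
\end{equation}
The coefficients of $W_m$ equal $1$ in degrees $k_m<j\leq k_m+\ell_m$ and $-1$ in the next $\ell_m$ degrees, and they vanish elsewhere. These blocks are disjoint for different $m$, and $A(0)=1$.

For $|z|\leq1$ we have $|D_\ell(z)|\leq\ell$ and $|1-z^\ell|\leq\min(2,\ell|1-z|)\leq2\ell^d|1-z|^d$. Since $\sum2\eta_m<1/2$, it follows that
\begin{equation}\label{sandwich}
\tfrac12|1-z|^d\leq|A(z)|\leq\tfrac32|1-z|^d,\qquad|z|\leq1.
\end{equation}
In particular, $B=1/A$ is holomorphic in the open unit disk.

\subsection{Mean-Squared Error for the Perturbed Process}

\begin{prpstn}
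For every $0<d<1/2$, the series $A$ in \eqref{defA} and $B=1/A$ define a process satisfying \eqref{rep}, whose autocovariances are not absolutely summable. It satisfies $(H_\delta)$ for all $\delta>0$, with constants depending on $\delta$, and yet $\limsup k\Delta_k=+\infty$.
\end{prpstn}

\begin{proof}
It suffices to consider $0<\delta<d$. The letters $C$ and $c$ denote positive constants depending at most on $d$ and $\delta$.

\emph{The coefficients $a_j$.} On the $m$-th block we have $2^m\leq j\leq3m^5\ell_m$. The perturbation there is at most $\ell_m^{-1-d}\leq\big(3(\log_2j)^5/j\big)^{1+d}$ in absolute value. Hence $|a_j|\leq Cj^{-d-1+\delta}$.

\emph{The coefficients $b_j$.} Let $|z|<1$. The polynomial $W_m$ has $2\ell_m$ terms of degree at most $3k_m$, so $|W_m'(z)|\leq6k_m\ell_m$. Differentiating $(1-z)W_m(z)=z^{k_m+1}(1-z^{\ell_m})^2$ also gives $|1-z|\,|W_m'(z)|\leq14k_m$. A weighted geometric mean of these two bounds is
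\[
|W_m'(z)|\leq14\,k_m\,\ell_m^{\,d-\delta}\,|1-z|^{d-\delta-1}.
\]
As $\sum\eta_mm^52^{-m\delta}<\infty$, we obtain $|A'(z)|\leq C|1-z|^{d-\delta-1}$. By \eqref{sandwich}, $|B'(z)|=|A'(z)|/|A(z)|^2\leq C|1-z|^{-1-d-\delta}$. For $n\geq2$ and $r=1-1/n$ we have $|1-re^{\ii\lambda}|\geq c(1/n+|\lambda|)$ on $[-\pi,\pi]$, and $r^{n-1}\geq1/e$. Cauchy's formula on the circle of radius $r$ therefore gives
\[
n|b_n|\leq C\int_0^\pi(1/n+\lambda)^{-1-d-\delta}\,\dd\lambda\leq Cn^{d+\delta}.
\]
This completes the proof of $(H_\delta)$.

\emph{The process.} Taking $\delta$ small shows that $\sum|a_j|$ and $\sum b_j^2$ are finite. Since $AB=1$, the process $X_n=\sum b_j\e_{n-j}$ satisfies \eqref{rep}. By \eqref{sandwich}, its spectral density $\sigma_\e^2/(2\pi|A(e^{\ii\lambda})|^2)$ tends to infinity at $0$. So its autocovariances are not absolutely summable.

\emph{The error.} Inequality \eqref{lower} holds for every process satisfying \eqref{rep}. The numbers $s_n-s_{n-\ell}$ are the coefficients of $AD_\ell$, so Parseval's identity and \eqref{sandwich} give
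\[
\sum_{n\geq0}(s_n-s_{n-\ell})^2
\leq C\int_0^\pi\lambda^{2d}\min(\ell,\pi/\lambda)^2\,\dd\lambda\leq C\ell^{1-2d}.
\]
All coefficients of $(1-z)^d$ of positive degree are negative, hence $s_{k_m+\ell_m}-s_{k_m}\leq-\eta_m\ell_m^{-d}$. Applying \eqref{lower} with $k=k_m$ and $\ell=\ell_m$, we conclude that
\[
k_m\Delta_{k_m}\geq c\,\eta_m^2\,\frac{k_m}{\ell_m}=\frac{c\,m}{64}\longrightarrow+\infty.\qedhere
\]
\end{proof}

\end{document}
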